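# Which Rules Improve Ex Ante? The Limits of Selecting Boundedly Rational Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual chooses repeatedly between two actions with unknown payoff distributions. Schlag (2001) proposes to select behavior among the linear reinforcement rules that are ex-ante improving for the individual's discount factor. We let these rules jump between states and keep their other features. A finite rule is then ex-ante improving from some threshold discount factor onward, and the thresholds that occur are exactly the left-computable numbers in $[0,1]$. Even for a fixed number of states, no algorithm can tell the rules that are ex-ante improving for every discount factor from those that are so for none. The proof shows that positivity of a linear recurrence with a single real parameter is undecidable. Without jumps every threshold is computable. We also prove Schlag's conjecture on the Gradual Confidence Rule.

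Keywords: ex-ante improving, reinforcement, finite automata, undecidability, linear recurrences.

JEL classification: C65, D81, D83.

## 1 Introduction

A theory of choice without priors needs some other ground for preferring one way of learning to another. A successful method has been to name a property that should hold in every environment, to characterize the rules that have it, and to select among them. The best known such property asks that, given the current state, expected payoffs do not fall from one round to the next. Rules of this kind are called *improving* or absolutely expedient. Explicit conditions for them were found by Lakshmivarahan and Thathachar (1973) for learning automata, by Schlag (1998) for imitation and by Börgers, Morales and Sarin (2004) for reinforcement.

For automata with few states this property is very restrictive. Schlag (2001) therefore takes expectations before the first round and calls a rule *ex-ante improving* if its discounted learning curve never falls. He works with automata whose states lie on a line, where payoffs move the individual to a neighboring state with linear probabilities. He selects rules with two and with four states, and he computes the first rounds of an infinite rule, the Gradual Confidence Rule. He gives no general characterization, although one would be needed to carry the method to richer automata.

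We show that no checkable characterization exists. Remove the single assumption that transitions lead to neighboring states. Each finite rule has a threshold, the least patience for which it is ex-ante improving. Our main result determines all possible thresholds. They are the numbers in $[0,1]$ that a computer can approach from below, and a fixed number of states suffices to produce them all. For instance, some finite rule is ex-ante improving exactly when the discount factor is at least the uncomputable halting probability of Chaitin (1975). Selection cannot be carried out by an algorithm even from a menu of two rules. The assumption that we remove is responsible for this, since without jumps all thresholds are computable.

Undecidability is familiar for probabilistic automata (Paz, 1971) and for planning under partial observation (Madani, Hanks and Condon, 2003). There someone chooses a string of inputs, and the string can spell out a computation. Here payoffs are independent draws, and a counterexample consists only of two means and a date.

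The mathematical problem is thus closer to the Positivity Problem, which asks whether a linear recurrence stays nonnegative. Without parameters it is decidable up to order five (Ouaknine and Worrell, 2014), and we know of no undecidability result at any order. With one parameter, Baier et al. (2021) show that it is decidable whether a linear system can hit a given point. Karimov et al. (2024) obtain undecidability for a semialgebraic set of starting points and a target that must be visited several times. Spel, Junges and Katoen (2019) check monotonicity of Markov chains in their parameters, whereas our concern is monotonicity in time. We prove that positivity is undecidable with one real parameter and one date. To our knowledge this is new.

Several ingredients are borrowed. Using oscillating functions to turn Diophantine equations into inequalities goes back to Richardson (1968), and Laczkovich (2003) showed how to do so without the circle constant. Their one-variable versions nest one sine inside another, an operation that linear recurrences do not offer. We use instead geometric progressions that lie close to integers, in the manner of Pisot (1938), and observe that a single such progression can store any list of integers. Simulating signed weights by probabilities is an idea of Turakainen (1969).

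Section two describes the rules. Section three gives the criteria and states the main result. Section four treats recurrences, and Section five turns them into behavior. Section six returns to neighboring states and Section seven concludes. The appendix contains the construction of the automaton.

## 2 The Setting

A *decision* consists of two payoff distributions on $(0,1)$, one for each action. Their means are $\pi_1$ and $\pi_2$, and $\Delta=\pi_1-\pi_2$. In each round the individual chooses an action and observes an independent draw from its distribution. Let $E\pi(n)$ be the expected payoff in round $n$, calculated before round one. For a discount factor $\delta\in[0,1)$ let

$$E\pi^\delta(n)=(1-\delta)\sum_{l\ge 0}\delta^l E\pi(n+l).$$

A *reinforcement rule with jumps*, or simply a *rule*, has finitely many states $s_i$, $i\in\{\pm1,\dots,\pm k\}$. It starts in $s_1$ or $s_{-1}$ with equal probability. In $s_i$ action one is chosen with probability $\tau_i$, where $\tau_i$ is weakly increasing in $i$ and $\tau_{-i}=1-\tau_i$. Transitions are given by numbers $c_{ij}\ge0$ with $\sum_{j>i}c_{ij}\le1$ and $\sum_{j<i}c_{ij}\le1$. After action one has yielded payoff $y$ in $s_i$, the individual moves to $s_j$ with probability

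$$c_{ij}\,y\quad\text{if } j>i,\qquad\qquad c_{ij}\,(1-y)\quad\text{if } j<i .$$

After action two has yielded $y$ in $s_{-i}$, he moves to $s_{-j}$ with the same probability. With the remaining probability he stays. All $\tau_i$ and $c_{ij}$ are rational, so that a rule can be the input of an algorithm.

We speak of a *neighbor rule* if $c_{ij}=0$ unless $s_i$ and $s_j$ are adjacent. These are the finite linear reinforcement rules of Schlag (2001). He also permits a middle state $s_0$, which would change nothing below.

The state follows a Markov chain whose transition matrix $T$ is affine in $(\pi_1,\pi_2)$. If $a$ is the initial distribution and $b$ the column of expected payoffs in the states, then

$$E\pi^\delta(n)=(1-\delta)\,a\,T^{n-1}(I-\delta T)^{-1}b. \tag{1}$$

For each $n$ this is a rational function of $(\delta,\pi_1,\pi_2)$.

## 3 Selection

The following criteria are those of Schlag (2001). A rule is *ex-ante improving* for $\delta$ if in all decisions and all rounds

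$$E\pi^\delta(n+1)\ge E\pi^\delta(n). \tag{2}$$

It is an *ex-ante learning rule* for $\delta$ if in all decisions and all rounds

$$E\pi^\delta(n)\ge(\pi_1+\pi_2)/2. \tag{3}$$

One rule *ex-ante dominates* another if in every decision its sequence $(E\pi^\delta(n))_{n\ge1}$ is lexicographically at least as large. Selection from a set of rules begins by discarding those that are not ex-ante improving. Dominance is then applied to the rest.

A set is *enumerable* if some program lists its elements. A number $\omega\in[0,1]$ is *left-computable* if $\omega=\sup R$ for an enumerable set $R$ of rationals in $(0,1)$, where $\sup\emptyset=0$. It is *computable* if some program approximates it to any requested accuracy. Not all left-computable numbers are computable.

We first record what can be checked. We use the theorem of Tarski (1951) that first-order statements about polynomial inequalities over the reals, with rational coefficients, are decidable.

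**Proposition 1** *(i) It is decidable whether a rule is improving. For rational $\delta$ it is decidable whether one rule ex-ante dominates another, and whether (2) or (3) holds in a given round for all decisions.*

*(ii) The discount factors for which a rule is ex-ante improving form a set $[\omega,1)$ with $\omega\in[0,1]$ left-computable. The same is true for ex-ante learning.*

**Proof.** (i) The set of reachable states does not depend on the decision, and improving imposes one polynomial inequality for each such state. The claims about a given round follow from (1). Now take two rules with $N$ and $N'$ states. By (1) the difference of their sequences satisfies a linear recurrence of order $N+N'$. It vanishes if its first $N+N'$ terms do, so dominance depends only on these terms.

(ii) Both properties have the form $Y_n(\delta):=\sum_{l\geq 0}\delta^l y_{n+l}\ge0$ for all $n$ and all decisions, where $(y_n)$ is bounded. This condition is closed in $\delta\in[0,1)$. It passes from $\delta$ to any $\delta'\in(\delta,1)$ because

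$$Y_n(\delta')=Y_n(\delta)+(\delta'-\delta)\sum_{l\ge0}(\delta')^{l}\,Y_{n+1+l}(\delta).$$

So it holds on a set $[\omega,1)$. By (i) we can list the rationals in $(0,1)$ at which it fails in some round, and $\omega$ is their supremum. ■

We call $\omega$ the *threshold* of the rule for the property in question. Our main result is that Proposition 1(ii) is the only restriction on thresholds.

**Theorem 2** *There are a number $N$ and an algorithm with the following property. Given a program that lists a set $R$ of rationals in $(0,1)$, the algorithm returns a rule with $N$ states that is ex-ante improving for $\delta\in[0,1)$ if and only if $\delta\ge\sup R$. The same statement holds for ex-ante learning. In both cases the thresholds of finite rules are therefore exactly the left-computable numbers in $[0,1]$.*

The proof occupies the next two sections.

## 4 Recurrences with One Parameter

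No payoffs occur in this section, and $\pi$ without a subscript is the circle constant.

Call a sequence of polynomials $(u_n(x))_{n\ge0}$ *recurrent* if $u_n=aT^nb$ for a row $a$, a square matrix $T$ and a column $b$ with entries in $\mathbb Q[x]$. Sums and products of recurrent sequences are recurrent, as one sees by taking direct sums and Kronecker products. Constant sequences are recurrent. So are $n$ and the real and imaginary parts of $(1+\mathrm i x^k)^n$, which come from the matrices

$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&x^k\\-x^k&1\end{pmatrix}.$$

We will store a list of integers in a pair $(n,x)$, read it with recurrent sequences, and test whether it solves a Diophantine equation.

### 4.1 Storing

Fix $d\ge3$. Given integers $a_1,\dots,a_d$, define

$$m_0=1,\qquad m_j=\sum_{i=1}^{j}a_i\,m_{j-i}\quad(1\le j\le d). \tag{4}$$

Solving successively for $a_1,a_2,\dots$ gives $a_j=\alpha_j(m)$, where $\alpha_j$ is a polynomial in $m_1,\dots,m_j$ with integer coefficients. The next lemma shows that a large $a_1$ makes $m_0,\dots,m_d$ nearly geometric, whatever the other entries are.

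**Lemma 3** *Fix integers $a_2,\dots,a_d$. For every large integer $a_1$ there are $x\in(0,2/a_1)$ and $\mu\in\mathbb R$ such that*

$$\mu x^{-j}=m_j+O(x^2)\qquad(0\le j\le d),$$

*where the implied constant does not depend on $a_1$.*

**Proof.** For large $a_1$ the polynomial $\sum_i a_ix^i$ is below $1$ at $1/(2a_1)$ and above $1$ at $2/a_1$. Choose $x$ between these points where it equals $1$. Put $t_k=\sum_{i>k}a_ix^i$, so that $t_k=O(x^{k+1})$ for $k\ge1$. As polynomials in $s$,

$$1-\sum_i a_ix^is^i=\sum_i a_ix^i(1-s^i)=(1-s)\Big(1+\sum_{k\ge1}t_ks^k\Big).$$

By (4), $\mu_j:=m_jx^j$ is the coefficient of $s^j$ in the reciprocal of the left side. Hence for $1\le j\le d$ the difference $\mu_j-\mu_{j-1}$ is the coefficient of $s^j$ in $(1+\sum_k t_ks^k)^{-1}$. This coefficient is a signed sum of products $t_{k_1}\cdots t_{k_l}$ with $l\ge1$ and $k_1+\dots+k_l=j$, so it is $O(x^{j+1})$. With $\mu=\mu_d$ we obtain $\mu-\mu_j=O(x^{j+2})$. Divide by $x^j$. ■

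### 4.2 Reading

Fix an integer $L\ge2$ and let $M=L+2d$. For $0\le j\le d$ define the following functions of $(n,x)$:

$$\zeta_j=(1+\mathrm i x^{M-j})^n,\qquad v_j=nx^{M-j}-\operatorname{Im}\sum_{k=1}^{L}\frac{(-1)^{k-1}}{k}(\zeta_j-1)^k. \tag{5}$$

The sequences $v_j$ and $|\zeta_j-1|^2$ are recurrent. The first term of $v_j$ approximates the total angle through which $\zeta_j$ has turned. The second removes the excess over a whole number of turns. Call $(n,x)$ *legible* if

$$0<x\le1/2,\qquad|v_0-6|<1,\qquad|\zeta_j-1|<x\quad(0\le j\le d).$$

**Lemma 4** *(i) If $(n,x)$ is legible then $|v_j|\le9x^{-d}$, and there are unique integers $m_0,\dots,m_d$ with $|v_j-2\pi m_j|\le4x^L$. Moreover $m_0=1$.*

*(ii) For any integers $a_2,\dots,a_d$ there is a sequence of pairs $(n,x)$ with $x\to0$ and $nx^M\to2\pi$ such that the following holds, uniformly over the integers $n'\in[n,n+1/x]$. The pair $(n',x)$ is legible, it has $\zeta_j=1+O(x^2)$ for all $j$, and its integers satisfy $\alpha_j(m)=a_j$ for $2\le j\le d$.*

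**Proof.** (i) The sum in (5) has modulus at most $x/(1-x)\le1$. So $nx^M<8$ and $|v_j|\le8x^{-j}+1\le9x^{-d}$. The same sum differs from the principal logarithm of $\zeta_j$ by at most $x^{L+1}/(1-x)\le x^L$. Since $n\arctan x^{M-j}$ is an argument of $\zeta_j$, there is an integer $m_j$ with

$$n\arctan x^{M-j}=2\pi m_j+\operatorname{Im}\log\zeta_j .$$

The left side differs from $nx^{M-j}$ by at most $nx^{3(M-j)}/3\le 3x^{2M-3d}\le3x^L$. Thus $|v_j-2\pi m_j|\le4x^L\le1$, which also gives uniqueness. Finally $2\pi m_0\in(4,8)$, so $m_0=1$.

(ii) Let $a_1\to\infty$. Take $m_j$ from (4), take $x$ and $\mu$ from Lemma 3, and put $n=\lceil2\pi\mu x^{-M}\rceil$. For $n'\in[n,n+1/x]$,

$$n'x^{M-j}=2\pi\mu x^{-j}+O(x^{M-d-1})=2\pi m_j+O(x^2).$$

In particular $n'x^M\to2\pi$. Therefore

$$n'\log(1+\mathrm ix^{M-j})=\mathrm i\,n'x^{M-j}+O(x^{M-2d})=2\pi\mathrm i\,m_j+O(x^2).$$

So $\zeta_j=1+O(x^2)$ and $v_j=2\pi m_j+O(x^2)$ at $(n',x)$. For small $x$ this pair is legible, and the integers from part (i) are those in (4). ■

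### 4.3 Testing

By the theorem of Davis, Putnam, Robinson and Matiyasevich, every enumerable set of integer vectors is a projection of the set of integer zeros of a polynomial with integer coefficients (see Matiyasevich, 1993). Number the programs by $e=1,2,\dots$ and apply this theorem to the triples $(e,p,q)$ such that program $e$ lists the pair $(p,q)$. We obtain a fixed $d\geq 3$ and a fixed polynomial $U$ such that

$$\text{program } e\text{ lists }(p,q)\iff U(e,p,q,a_4,\dots,a_d)=0\ \text{ for some integers }a_4,\dots,a_d. \tag{6}$$

**Proposition 5** *Given a program that lists a set $R$ of rationals in $(0,1)$ with supremum $\omega$, one can compute recurrent sequences $A_n$ and $B_n$ with the following properties.*

*(i) For all $n\ge0$ and $x\in(0,1)$ we have $B_n(x)>0$ and $A_n(x)\le\omega B_n(x)$. If $x\ge1/2$ then $A_n(x)\le0$.*

*(ii) If $0\le\delta<\omega$ then there is a sequence of pairs $(n,x)$ with $n\to\infty$ and $x\to0$ along which*

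$$\sum_{l\ge0}\lambda^l\big(A_{n+l}(x)-\delta B_{n+l}(x)\big)>0\qquad\text{for all }\lambda\in[0,1/2].$$

*(iii) One matrix $T$ represents both sequences for all programs, and the degrees of the entries of the rows and columns are bounded independently of the program.*

**Proof.** Let $c=1-(2\pi-6)^2$, a computable positive number. The set

$$S=\{(p,q)\in\mathbb Z^2:\ cp^2+1<rq^2\text{ for some }r\in R\}$$

is enumerable, and we can compute the number $e$ of a program that lists it.

Consider the integer polynomials

$$F=U(e,\alpha_2(m),\dots,\alpha_d(m)),\qquad P=\alpha_2(m),\qquad Q=\alpha_3(m)$$

in the variables $e,m_1,\dots,m_d$. Let $E\ge1$ bound their degrees. Put

$$\hat F(e,v)=v_0^E\,F(e,v_1/v_0,\dots,v_d/v_0),$$

and define $\hat P$ and $\hat Q$ in the same way. Then

$$\hat F,\qquad \hat Q^2,\qquad X:=\big(1-(v_0-6)^2\big)\hat P^2$$

are fixed polynomials in $(e,v_0,\dots,v_d)$ of degree at most $2E+2$. Evaluate them at the $v_j$ in (5), with $L=d(2E+2)+1$.

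Suppose that $(n,x)$ is legible and that $ex\le1$. By Lemma 4(i), all coordinates of $(e,v)$ and of $(e,2\pi m)$ are at most $10x^{-d}$ in absolute value, and corresponding coordinates differ by at most $4x^L$. Recall that $m_0=1$ and write $\Lambda=(2\pi)^{E}$. The mean value theorem gives an integer $H\ge2$, depending only on $U$ and $E$, such that

$$|\hat F-\Lambda F(e,m)|\le Hx,\qquad|\hat Q^2-\Lambda^2Q(m)^2|\le Hx,\qquad|X-\Lambda^2c\,P(m)^2|\le Hx. \tag{7}$$

Now define, for all $n$ and $x$,

$$\Psi=(Hex)^2+x^{-2}\sum_{j=0}^d|\zeta_j-1|^2+\hat F^2,$$

$$A_n=x^2\hat P^2\big(1-(v_0-6)^2-\Psi\big),\qquad B_n=x^2(\hat Q^2+1).$$

The factor $x^2$ clears the only denominator. So $B_n$ is a fixed recurrent sequence, and $A_n$ is a polynomial in $e$ whose coefficients are fixed recurrent sequences. The direct sum of their matrices gives (iii).

We turn to (i). Clearly $B_n>0$, so only pairs with $A_n>0$ need attention. Such a pair has $(v_0-6)^2+\Psi<1$. Hence $Hex<1$, which gives $x<1/2$. The pair is legible, and the errors in (7) are below $1$. As $|\hat F|<1$, we get $\Lambda|F(e,m)|<2$. But $F(e,m)$ is an integer, so it is zero. By (6) the pair $(p,q)=(P(m),Q(m))$ lies in $S$. For some $r\in R$ we therefore have

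$$x^{-2}A_n\le X\le\Lambda^2(cp^2+1)<r\Lambda^2q^2\le r(\hat Q^2+1)\le\omega\,x^{-2}B_n .$$

For (ii), choose $r\in R$ with $r>\delta$. Take positive integers $p,q$ with $\delta<cp^2/q^2<r$, and multiply both by a large integer so that

$$\delta q^2+1<cp^2<rq^2-1.$$

Then $(p,q)\in S$. Put $a_2=p$ and $a_3=q$, take $a_4,\dots,a_d$ from (6), and apply Lemma 4(ii). At the dates $n+l$ with $0\le l\le1/x$ we have $F(e,m)=0$. For small $x$, (7) then shows that $\Psi=O(x^2)$ and that $\hat P^2=X/(1-(v_0-6)^2)$ is bounded. Uniformly in these $l$,

$$x^{-2}(A_{n+l}-\delta B_{n+l})\to\Lambda^2(cp^2-\delta q^2)-\delta>1 .$$

For small $x$ the terms with $l\le1/x$ are thus nonnegative, and the first is at least $x^2$.

It remains to bound the later terms. The expression $A_n-\delta B_n$ is a fixed polynomial, of degree $G$ say, in $x$, $n$ and the real and imaginary parts of the $\zeta_j$. At date $n+l$ we have $n+l\le8x^{-M}(1+l)$ and $|\zeta_j|\le2(1+x)^l$. Once $(1+x)^G\le3/2$, the terms with $l>1/x$ have total absolute value at most a constant times

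$$x^{-MG}\sum_{l>1/x}(1+l)^G(3/4)^l=o(x^2).$$

This bound does not depend on $\lambda\in[0,1/2]$, and (ii) follows. ■

Before returning to behavior we draw the consequence for recurrences.

**Theorem 6** *There is a fixed recurrence $u_{n+k}=c_1u_{n+k-1}+\dots+c_ku_n$ with $c_1,\dots,c_k\in\mathbb Q[x]$ for which no algorithm, given $u_0,\dots,u_{k-1}\in\mathbb Q[x]$, distinguishes the following cases:*

*(a) $u_n(x)>0$ for all $n$ and all $x\in(0,1)$;*

*(b) infinitely many of the $u_n$ change sign in $(0,1)$.*

**Proof.** Given a Turing machine, let $R$ consist of all rationals in $(0,1)$ if the machine halts, and let $R$ be empty otherwise. A program that lists $R$ is easily written down. Put $u_n=B_n-4A_n$. By Proposition 5(iii) and the Cayley-Hamilton theorem, this sequence satisfies a recurrence that does not depend on the machine.

If the machine does not halt then $\omega=0$, and part (i) of the proposition gives (a). If it halts, part (ii) with $\delta=1/4$ and $\lambda=0$ shows that infinitely many $u_n$ take a negative value. All of them are positive at $x=1/2$, so (b) holds. An algorithm as in the statement would solve the halting problem. ■

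## 5 Reinforcement with Jumps

For a given decision put

$$\rho=\frac{1-\Delta^2}{4},\qquad x=\frac{\pi_1\pi_2}{1-\Delta^2}. \tag{8}$$

Since $\pi_1\pi_2<1-|\Delta|$, we have $x\in(0,1)$. For a fixed difference $\Delta$, the parameter $x$ takes every value in $(0,1/(1+|\Delta|))$. The following lemma, proved in the appendix, shows that recurrent sequences in $x$ can be made to appear in a learning curve.

**Lemma 7** *Given recurrent sequences $u^0,u^1,u^2$, one can compute a rule, an integer $D\ge2$ and a rational $\kappa\in(0,1]$ with the following property. Let*

$$k_n=2D(n+2)+3,\qquad K_n=\tfrac14\Delta^2\rho\,(\kappa\rho)^{D(n+2)}.$$

*In every decision $E\pi(1)=(\pi_1+\pi_2)/2$, and*

$$E\pi(k+1)-E\pi(k)=\begin{cases}K_n\,u^h_n(x)&\text{if }k=k_n+h\text{ with }n\ge0,\ h\in\{0,1,2\},\\0&\text{otherwise.}\end{cases}$$

*The number of states depends only on the sizes of the representing matrices and on a bound for the degrees of the entries in the representations.*

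**Proof.** (of Theorem 2) Let $\omega=\sup R$, and apply Lemma 7 to the sequences $(-A,B,0)$ from Proposition 5. By Proposition 5(iii) the number of states is fixed. Write $I_k=E\pi(k+1)-E\pi(k)$. The increments come in pairs,

$$I_{k_n}=-K_nA_n(x),\qquad I_{k_n+1}=K_nB_n(x),$$

and all others vanish. Condition (2) in round $k$ reads $Y_k:=\sum_{l\ge0}\delta^lI_{k+l}\ge0$.

Suppose that $\delta\ge\omega$. Then $Y_k$ is a nonnegative combination of terms $\delta B_n-A_n$, together with one term $B_n$ if $k=k_n+1$. All of these are nonnegative by Proposition 5(i). The rule is ex-ante improving.

Suppose that $\delta<\omega$. We have

$$Y_{k_n}=K_n\sum_{l\ge0}\lambda^l\big(\delta B_{n+l}(x)-A_{n+l}(x)\big),\qquad\lambda=(\delta^2\kappa\rho)^D\le1/4 .$$

Take $(n,x)$ from Proposition 5(ii), and take a decision with $\Delta\ne0$ that yields this $x$ in (8). Then $K_n>0$ and $Y_{k_n}<0$, so (2) fails.

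For ex-ante learning apply Lemma 7 to $(-A,\,A+B,\,-B)$. Summing the increments shows that this second rule has $E\pi(k+1)-(\pi_1+\pi_2)/2=I_k$ for $k\ge1$, with $I_k$ as above. Condition (3) then reads $Y_k\ge0$ in round $k+1$ and $\delta Y_1\ge0$ in round one. So its threshold is also $\omega$. The last sentence of the theorem follows with Proposition 1(ii). ■

**Corollary 8** *Consider rules with $N$ states.*

*(i) No algorithm distinguishes the rules that are ex-ante improving for every $\delta\in[0,1)$ from those that are ex-ante improving for none. The same holds for ex-ante learning.*

*(ii) There is a rule whose threshold is not computable.*

*(iii) Let $\delta=0$. Among rules that violate (2), the first round with a violation has no bound that is computable from the rule.*

*(iv) For any fixed $\delta\in[0,1)$, no algorithm determines which of two given rules is selected.*

**Proof.** For (i) use the sets $R$ from the proof of Theorem 6. For (ii) take a left-computable number that is not computable. A bound as in (iii), combined with Proposition 1(i), would contradict (i).

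For (iv) offer a rule $f$ constructed for the first claim in (i), together with a rule $g$ that always chooses each action with probability $1/2$. The rule $g$ is ex-ante improving. If $\omega=1$ then $f$ is discarded and $g$ is selected. If $\omega=0$ then all increments of $f$ are nonnegative. Some are positive whenever $\Delta\neq0$, because $B_n>0$. So $f$ dominates $g$ but not conversely, and $f$ is selected. ■

**Remark 1** *The violations need only small values of $x$. These are available for every fixed $\Delta\ne0$, and also for every fixed $\pi_1$ with $\pi_2<\pi_1$. The constructed rules therefore keep their thresholds if attention is confined to one payoff difference, or if one action has a known mean.*

## 6 Neighboring States

### 6.1 Finitely many states

The argument above relies on rotation, which requires complex eigenvalues. Neighbor rules have none, and we now show that Theorem 2 is false for them.

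Call a set, function or number *definable* if it has a first-order description without parameters in the ordered field of reals with the exponential function. We use three known facts.

(F1) Definable subsets of $\mathbb R$ are finite unions of points and intervals, and definable real functions are eventually monotone (Wilkie, 1996).

(F2) A definable number is a coordinate of a nonsingular solution of a square system of exponential polynomial equations with integer coefficients (Wilkie, 1996, see also Jones and Wilkie, 2008). It is therefore computable, by Newton's method from a suitable rational starting point.

(F3) If Schanuel's conjecture holds, then first-order statements about this structure are decidable (Macintyre and Wilkie, 1996).

**Proposition 9** *The threshold above which a neighbor rule is ex-ante improving is a computable number. If Schanuel's conjecture holds, then it is also decidable whether a given neighbor rule is ex-ante improving for a given rational $\delta$.*

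**Proof.** Let the rule have $N'$ states and put $y_n=E\pi^\delta(n+1)-E\pi^\delta(n)$. The matrix $T$ is tridiagonal with nonnegative entries. Replacing each pair of opposite off-diagonal entries by their geometric mean makes it symmetric and preserves its characteristic polynomial. So its eigenvalues are real, and by (1)

$$y_n=\sum_{i=1}^{N'}\sum_{l=0}^{N'-1}\beta_{il}\,n^l\lambda_i^n\qquad(n>N') \tag{9}$$

for some reals $\lambda_i$ and $\beta_{il}$. For any choice of these reals, the difference of the two sides satisfies a recurrence of order $N'(N'+1)$. Hence (9) holds for all $n>N'$ once it holds for that many initial values of $n$. This is a first-order condition on $(\delta,\pi_1,\pi_2,\lambda,\beta)$.

For $j\in\{1,2\}$ and real $t>N'$, let $\varphi_j(\delta,t)$ state that some $\pi_1,\pi_2\in(0,1)$ and $\lambda,\beta$ satisfy this condition and

$$\sum_{i,l}\beta_{il}\,t^l(\operatorname{sgn}\lambda_i)^j|\lambda_i|^t<0 .$$

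For an integer $n>N'$ with the parity of $j$, the statement $\varphi_j(\delta,n)$ says that (2) fails in round $n$ in some decision.

The function $\theta_j(t)=\sup\{\delta\in[0,1):\varphi_j(\delta,t)\}$ is definable, so it is eventually monotone. Its supremum over the integers with the parity of $j$ is thus attained or equal to its limit at infinity. In both cases it is a definable number. Each round $n\le N'$ contributes one more definable number, the supremum of the $\delta$ at which (2) fails in that round. The threshold is the largest of these finitely many numbers, and (F2) applies.

Now let $\delta$ be rational and assume Schanuel's conjecture. For each $j$, use (F3) to decide whether $\{t:\varphi_j(\delta,t)\}$ is bounded. If one of the two sets is unbounded, then by (F1) it contains a half-line and (2) fails. Otherwise search for an integer that bounds both sets and $N'$, and check the rounds up to it by Proposition 1(i). ■

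### 6.2 Gradual confidence

The Gradual Confidence Rule is the neighbor rule with infinitely many states in which $\tau_i=1$ for $i>0$ and $c_{ij}=1$ for all adjacent states. Let $z^{(n)}$ be the ex-ante probability of action one in round $n$. Schlag (2001) computes seven rounds and conjectures that $z^{(2k+1)}=z^{(2k)}$ for all $k\geq 1$. Here all rounds can be treated at once.

**Proposition 10** *Under the Gradual Confidence Rule, for $0\le s<1$,*

$$\sum_{n\ge1}\big(z^{(n+1)}-z^{(n)}\big)s^n=\frac{(\pi_1-\pi_2)\,s}{r_1+r_2},\qquad r_i=\sqrt{1-4\pi_i(1-\pi_i)s^2}.$$

*Hence the conjecture is true, and the rule is ex-ante improving for every $\delta\in[0,1)$.*

**Proof.** A spell on action $i$ lasts as long as a random walk with upward probability $\pi_i$ needs to move from $1$ to $0$. The generating function $f_i$ of this possibly infinite duration satisfies $f_i=s(1-\pi_i)+s\pi_if_i^2$. Spells alternate and are independent, so

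$$(1-s)\sum_{n\ge0}z^{(n+1)}s^n=\frac{(1+f_2)(1-f_1)}{2(1-f_1f_2)} .$$

Subtract $z^{(1)}=1/2$ and put $h_i=(1-f_i)/(1+f_i)>0$. The series in the proposition becomes $(h_1-h_2)/(2(h_1+h_2))$. The equation for $f_i$ turns into the first identity below, and the second follows by squaring:

$$(1+s)h_i-\frac{1-s}{h_i}=2s(2\pi_i-1),\qquad(1+s)h_i+\frac{1-s}{h_i}=2r_i .$$

Let $W=1+s+(1-s)/(h_1h_2)$. Subtracting the first identity for the two actions gives $(h_1-h_2)W=4s(\pi_1-\pi_2)$. Adding the second gives $(h_1+h_2)W=2(r_1+r_2)$. This proves the formula.

Each $1-r_i$ is a power series in $s^2$ with nonnegative coefficients and no constant term. Therefore $1/(r_1+r_2)=1/(2-(1-r_1)-(1-r_2))$ is a power series in $s^2$ with nonnegative coefficients. So $z^{(n+1)}-z^{(n)}$ vanishes for even $n$, and $E\pi(n+1)-E\pi(n)=\Delta\,(z^{(n+1)}-z^{(n)})\ge0$ for all $n$. ■

## 7 Conclusion

Whether a finite rule is improving can be checked state by state. Moving the expectation to the start of play admits more rules, and it also makes the criterion as hard as the halting problem. This happens among symmetric rules with linear transitions in which success never moves the individual away from the action just chosen. A general theory of ex-ante selection must therefore restrict the transitions, as Schlag does, or rely on conditions that are only sufficient.

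Two limits of the result should be noted. The number $N$ comes from a universal Diophantine equation, and we have made no attempt to keep it small. The violations we construct are also minute, so the theorem concerns the exact criterion and says nothing about a version that tolerates small losses. For neighbor rules, we leave open whether there is a decision procedure that does not rely on Schanuel's conjecture.

## A Proof of Lemma 7

*The graph.* Take a source $o$ and three targets $w_0,w_1,w_2$. For each $h$, write $u^h_n=aT^nb$ and add one vertex for each index of $T$. Add edges $o\to i$, $i\to j$ and $j\to w_h$ with weights $a_i$, $T_{ij}$ and $b_j$. The weight of a walk is the product of its edge weights, so the walks of length $n+2$ from $o$ to $w_h$ have total weight $u^h_n$.

Let $D\ge2$ exceed all degrees. Replace each edge, of weight $\sum_{l<D}\gamma_lx^l$ say, by $D$ parallel paths of length $D$. Path $l$ has one edge of weight $\gamma_l$, then $l$ edges of weight $x$, then edges of weight $1$. Edges of weight zero are kept. Every weight is now a rational constant or $x$. If $W_t^h$ is the total weight of the walks of length $t$ from $o$ to $w_h$, then

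$$W^h_t=u^h_n(x)\ \text{ if }t=D(n+2)\text{ with }n\geq 0,\qquad W^h_t=0\ \text{ otherwise.} \tag{10}$$

Choose a rational $\kappa\in(0,1]$ so small that at each vertex the absolute weights of the outgoing edges, evaluated at $x=1$, sum to at most $1/\kappa$.

*Signals.* Think of a payoff $y$ as a success with probability $y$ and a failure otherwise. An *up signal* is a success of action one or a failure of action two. A *down signal* is a failure of action one or a success of action two. A signal is *strong* if it is a success. In a state with $\tau_i=1/2$, up and down signals have probabilities

$$p_\uparrow=(1+\Delta)/2,\qquad p_\downarrow=(1-\Delta)/2,$$

so that $p_\uparrow p_\downarrow=\rho$. Strong up and strong down signals have probabilities $\pi_1/2$ and $\pi_2/2$, whose product is $\rho x$.

In a state $s_i$ with $i>0$, the moves after action one are governed by the $c_{ij}$ and those after action two by the $c_{-i,-j}$. We may therefore prescribe a separate lottery for each of the four outcomes, provided that up signals lead to higher states and down signals to lower ones. The negative states are then determined as mirror images.

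*The states.* Most states carry a sign $\sigma\in\{+,-\}$. We list the positive states from the lowest to the highest.

1. The states $(\nu,\sigma)$ for the vertices $\nu$ other than the targets, beginning with $s_1=(o,+)$.
2. The states $(w_0,\pm)$, $(w_1,\pm)$, $(w_2,\pm)$, $(w_1',\pm)$, $(w_0',\pm)$, in this order.
3. Four states $b_+$, $g_+$, $g_-$, $b_-$, in this order.
4. The states $(\varepsilon,\sigma)$ for the edges $\varepsilon$.
5. An *idle* state, and above it the *top* state.

The mirror image of the top state is the *bottom* state. The top state has $\tau=1$, the bottom state has $\tau=0$, and all others have $\tau=1/2$. The idle state, the top state and their mirror images are absorbing.

*The transitions.* Any probability not assigned below goes to the idle state after an up signal, and to its mirror image after a down signal.

(a) Consider a state $(\nu,\sigma)$ of the first group. For each edge $\varepsilon$ leaving $\nu$ with constant weight $\gamma\neq0$, an up signal leads to $(\varepsilon,\sigma\operatorname{sgn}\gamma)$ with probability $\kappa|\gamma|$. For each edge $\varepsilon$ leaving $\nu$ with weight $x$, a strong up signal leads to $(\varepsilon,\sigma)$ with probability $\kappa$.

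(b) From $(\varepsilon,\sigma)$, where $\varepsilon$ ends in $\nu'$, a down signal leads to $(\nu',\sigma)$. If $\varepsilon$ has weight $x$, the signal must be strong.

(c) From $(w_2,\sigma)$ an up signal leads to $(w_1',\sigma)$ and a down signal to $(w_1,\sigma)$. From either of these, an up signal leads to $(w_0',\sigma)$ and a down signal to $(w_0,\sigma)$.

(d) From $(w_0,\sigma)$ and from $(w_0',\sigma)$ an up signal leads to $g_\sigma$.

(e) From $g_+$ a down signal leads to $b_+$, and from there an up signal leads to the top. From $g_-$ an up signal leads to $b_-$, and from there a down signal leads to the bottom.

Every move has the direction of its signal, so this is a reinforcement rule with jumps. Its number of states depends only on $D$ and on the sizes of the matrices.

*The learning curve.* Suppose that play starts in $s_1$. By (a) and (b), crossing an edge takes two rounds. It has probability $\kappa\rho$ times the absolute weight of the edge, and it multiplies $\sigma$ by the sign of the weight. Consider the event that $(w_h,\sigma)$ is entered from an edge state at the end of round $2t$. Its probability for $\sigma=+$ minus its probability for $\sigma=-$ is $(\kappa\rho)^tW^h_t$.

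By (c), exactly $h$ rounds later the individual is in $(w_0,\sigma)$ or $(w_0',\sigma)$. By (d) and (e), after three more rounds he has reached the top with probability $p_\uparrow^2p_\downarrow$ if $\sigma=+$. If $\sigma=-$ he has reached the bottom with the same probability. Otherwise he is absorbed in the idle state or its mirror image. There is no other way to the top or the bottom.

Starting in $s_{-1}$ exchanges top with bottom and $\pi_1$ with $\pi_2$. This exchanges $p_\uparrow$ with $p_\downarrow$ and leaves $\rho$ and $x$ unchanged. Average over the two starts. Between rounds $k=2t+3+h$ and $k+1$, the walks of length $t$ to $w_h$ raise $\Pr(\text{top})-\Pr(\text{bottom})$ by

$$\tfrac12(\kappa\rho)^tW^h_t\,\big(p_\uparrow^2p_\downarrow-p_\downarrow^2p_\uparrow\big)=\tfrac12\,\Delta\rho\,(\kappa\rho)^tW^h_t .$$

In every round the expected payoff is

$$\frac{\pi_1+\pi_2}{2}+\frac{\Delta}{2}\big(\Pr(\text{top})-\Pr(\text{bottom})\big).$$

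Since $D\ge2$, the rounds $k_n+h$ are all distinct. Together with (10) this gives the formula in the lemma. ■
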